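\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}[1]{\mathbb{P}\left\{{#1}\right\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\PI}{\textnormal{PI}}
\newcommand{\Yhat}{\widehat{\mathcal{Y}}}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\Pb}{\overline{\Phi}}

\title{Randomized grids for full conformal prediction\\ without rounding the data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Full conformal prediction is often approximated by testing a grid of response values and widening each accepted value by one grid step. This shortcut has no general coverage guarantee, and the known repairs round the training data, multiply the number of model fits, or restrict the regression algorithm. This paper shows that, when the response is noisy, it is enough to place the grid at random. With a random offset and any log-concave noise, we find the exact worst-case coverage over all regression algorithms. If the spacing is also random, then for smooth unimodal noise and all spacings below an explicit threshold, discretization loses no coverage at all. For Gaussian noise, the spacing can be as large as one standard deviation, and needs to vary by only one part in a million. We also determine how far the widening step can be reduced.
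\end{abstract}

\section{Introduction}
This paper studies the coverage of the simplest way to compute a conformal prediction set. Given training data $(X_1,Y_1),\dots,(X_n,Y_n)\in\R^d\times\R$ and a new feature vector $X_{n+1}$, full conformal prediction \citep{vovk2005,lei2018} decides whether a value $y$ is plausible for $Y_{n+1}$ by refitting a model with $(X_{n+1},y)$ added to the data. In practice only a grid of values is tried. \citet{chen2018} observed that this forfeits the coverage guarantee, and restored it by rounding the training responses to the same grid.

We return to the method that they set aside, and ask how much coverage it can actually lose. For a fixed grid, however fine, it can lose everything. For a randomly placed grid and a noisy response, we show that the worst-case loss is given by a simple formula, and that a slight randomization of the spacing removes it entirely. The guarantees hold at every sample size and for every regression algorithm, including unstable ones whose conformal sets are far from being intervals.

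\section{Background}\label{sec:background}
Let $\Alg$ be a model fitting algorithm that is symmetric in its input points, and fix $\alpha\in(0,1)$. For $y\in\R$, define
\[\muhat_y=\Alg\big((X_1,Y_1),\dots,(X_n,Y_n),(X_{n+1},y)\big),\]
and let $Q_y$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest of the residuals $|Y_i-\muhat_y(X_i)|$, $i\le n$ (or $+\infty$, if this rank exceeds $n$). The full conformal set is
\[C=\big\{y\in\R:|y-\muhat_y(X_{n+1})|\le Q_y\big\}.\]
All sets and maps in this paper are assumed to be measurable.

\begin{theorem}[\citet{vovk2005,lei2018}]\label{thm:full}
If the $n+1$ data points are exchangeable, then $\PP{Y_{n+1}\in C}\ge1-\alpha$.
\end{theorem}

\paragraph{Computing the conformal set}
The set $C$ can be found exactly for ridge regression \citep{burnaev2014} and the Lasso \citep{lei2019}. It can be located by root-finding if it is known to be an interval \citep{ndiaye2023}, and enclosed if a stability bound for $\Alg$ is known \citep{ndiaye2022}. For a general algorithm, the approximate method described in \citep[Section 2.1]{chen2018} takes a grid with spacing $\Delta$, checks which grid points $t$ belong to $C$, and returns the union of the intervals $(t-\Delta,t+\Delta)$ around them.

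Two distribution-free corrections to grid search are available. The algorithms of \citet{chen2018} (see also \citep[Chapter 9]{angelopoulos2024}) cover with probability at least $1-\alpha-\frac2{n+1}$ when the grid spans the observed responses. They run $\Alg$ on rounded data, so their output need not be close to $C$ unless $\Alg$ is insensitive to rounding. The tournament correction of \citet{bhattacharyya2026} rounds one training response at a time. It guarantees coverage $1-2\alpha$, generally at $n$ times the cost, and approaches $1-\alpha$ under a stability assumption.\footnote{The uncorrected rounding method in \citep{bhattacharyya2026}, which undercovers in their experiments, differs from the one studied here. It scores the unrounded candidate $y$ against a model fitted to the rounded candidate.}

We keep the original data and the original cost, and allow every algorithm. In exchange, we make an assumption on the noise. Some such assumption is needed: if $Y\equiv0$ and $\muhat_y\equiv0$, then $C=\{0\}$ for large $n$, and a randomly placed grid misses this point.

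\subsection{Dithering and wrapped noise}
In signal processing, shifting a grid by a uniform random amount is called subtractive dithering \citep{schuchman1964}. Given a density $f$, the key quantity for us is the Riemann sum
\[w_\Delta(u)=\Delta\sum_{k\in\Z}f(u+k\Delta).\]
This function has period $\Delta$ and average value $1$. If $\varepsilon\sim f$, then $w_\Delta/\Delta$ is the density of the wrapped variable $\varepsilon\bmod\Delta$. When $f$ is the $\mathcal N(0,\sigma^2)$ density, Poisson summation gives
\begin{equation}\label{eq:theta}
w_\Delta(u)=1+2\sum_{j\ge1}q_\Delta^{\,j^2}\cos(2\pi ju/\Delta),\qquad q_\Delta=e^{-2\pi^2\sigma^2/\Delta^2}.
\end{equation}
The near-constancy of $w_\Delta$ is classical. It underlies the statistical theory of quantization \citep{widrow1996} and the smoothing parameter of a lattice \citep{micciancio2007}. We also borrow the idea of quantizing a variable while preserving its distribution \citep{li2011}. In our problem the quantized value must be one of the two adjacent grid points, and the proofs are mainly concerned with this constraint.

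\section{Main results}
We first describe the randomized method and reduce its analysis to a question about subsets of $\R$. The coverage guarantees are given in Theorems~\ref{thm:offset} and~\ref{thm:spacing}.

\subsection{Conformal prediction on a random grid}
\begin{itemize}
\item[(1)] Choose a symmetric algorithm $\Alg$, a search range $[a,b]$, a spacing $\Delta>0$, and a margin $h\in(0,1]$. The spacing may be drawn at random, independently of the data.
\item[(2)] Independently draw $U\sim\textnormal{Unif}[0,1]$. Set $\G=\Delta(U+\Z)$ and $\Yhat=\G\cap(a-\Delta,b+\Delta)$.
\item[(3)] For each $t\in\Yhat$, compute $\muhat_t$ and $Q_t$ from the unrounded data, and check whether $t\in C$.
\item[(4)] Return $\PI=\bigcup_{t\in C\cap\Yhat}\,(t-h\Delta,t+h\Delta)$.
\end{itemize}
With $h=1$, this is the approximate method of Section~\ref{sec:background}, apart from the placement of the grid. It uses at most $(b-a)/\Delta+3$ fits, and every point of $\PI$ is within distance $\Delta$ of $C$. We write
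\[\delta=\PP{Y_{n+1}\notin[a,b]}\]
for the cost of searching a bounded range. If $[a,b]$ is the range of $Y_1,\dots,Y_n$, then $\delta\le\frac2{n+1}$ by exchangeability, which is the same term as in \citep{chen2018}.

From now on we assume that the data are exchangeable and that
\begin{equation}\label{eq:noise}
Y_{n+1}=W+\varepsilon,\quad\text{where $\varepsilon\sim f$ is independent of }\mathcal F=\big((X_i,Y_i)_{i\le n},\,X_{n+1},\,W\big).
\end{equation}
The variable $W$ is arbitrary and need not be observed. The conditional law of the response may therefore be skewed, heavy-tailed or multimodal. For instance, i.i.d.\ data with Gaussian errors of variance $\sigma^2(X)\ge\sigma^2$ satisfy \eqref{eq:noise} with $\varepsilon\sim\mathcal N(0,\sigma^2)$, for any regression function.

For a set $A\subset\R$, write $|A|$ for its Lebesgue measure, and define
\[A^h=\bigcup_{t\in A\cap\G}(t-h\Delta,t+h\Delta),\qquad P(A)=\int_Af,\qquad\Gamma_h(A)=\E\big[P(A^h)\big],\]
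where the expectation is over the grid. Given $\mathcal F$, the set $C-W$ is fixed, and $\G-W$ has the same law as $\G$. Since $\PI$ and $C^h$ agree on $[a,b]$, we obtain
\begin{equation}\label{eq:reduce}
\PP{Y_{n+1}\in\PI}\ge\E\big[\Gamma_h(C-W)\big]-\delta,\qquad\text{while}\qquad\E\big[P(C-W)\big]\ge1-\alpha
\end{equation}
by Theorem~\ref{thm:full}. It therefore suffices to compare $\Gamma_h(A)$ with $P(A)$ for all sets $A$. The next lemma shows that every set does need to be considered.

\begin{lemma}\label{lem:converse}
Let $X_i\sim\textnormal{Unif}[0,1]$ and $Y_i\sim f$ all be independent. Suppose that $\gamma,\beta\ge0$ satisfy $\gamma+\beta\le1$ and $\gamma P(A)+\beta>1-\alpha$. Then there is a symmetric algorithm for which
\[\limsup_{n\to\infty}\PP{Y_{n+1}\in\PI}\le\gamma\,\Gamma_h(A)+\beta.\]
In particular, if $\Gamma_h(A)<P(A)$, there is an algorithm whose limiting coverage is at most
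\[1-\alpha-\tfrac12\min\{\alpha,1-\alpha\}\,\big(P(A)-\Gamma_h(A)\big).\]
\end{lemma}
\begin{proof}
Let $S=([0,\gamma]\times A)\cup((\gamma,\gamma+\beta]\times\R)$. Let $\Alg$ return $\muhat(x_i)=y_i+\mathbf 1\{(x_i,y_i)\notin S\}$ at each feature value $x_i$ that occurs exactly once in its input, and $0$ elsewhere. Almost surely, each residual is the indicator that its data point lies outside $S$. Since $S$ has probability greater than $1-\alpha$, with probability tending to one we have $Q_y=0$ for all $y$. On this event $C$ equals $A$, $\R$ or $\emptyset$, according to the value of $X_{n+1}$. As $\PI\subset C^h$, the first claim follows. For the second, take $\gamma=\min\{\alpha,1-\alpha\}$ and $\beta=1-\alpha-\gamma(P(A)+\Gamma_h(A))/2$.
\end{proof}

If the grid is not random, the same construction with $A=\R\setminus\G$ and $\gamma=1$ has limiting coverage zero, for any noise density and any spacing.

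\subsection{A random offset: the exact worst case}
For $p\in[0,1]$, define
\[c_\Delta(p)=\min\big\{|B|/\Delta\ :\ B\subset[0,\Delta),\ \PP{\varepsilon\bmod\Delta\in B}\ge p\big\}.\]
This is the relative size of the smallest prediction set of level $p$ for the wrapped noise.

\begin{theorem}\label{thm:offset}
Suppose that $f$ is log-concave, $\Delta$ is fixed, and $h=1$. Then, for every symmetric algorithm and every $n$,
\[\PP{Y_{n+1}\in\PI}\ge c_\Delta(1-\alpha)-\delta.\]
Conversely, for any $c>c_\Delta(1-\alpha)$, there are i.i.d.\ data satisfying \eqref{eq:noise} and a symmetric algorithm whose coverage is below $c$ for all large $n$.
\end{theorem}

For Gaussian noise the formula is explicit. By the Jacobi triple product, \eqref{eq:theta} is an increasing function of $\cos(2\pi u/\Delta)$, so the optimal $B$ is an arc centered at zero. Hence $c=c_\Delta(1-\alpha)$ solves
\begin{equation}\label{eq:gauss}
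c+\frac2\pi\sum_{j\ge1}\frac{q_\Delta^{\,j^2}}j\sin(\pi jc)=1-\alpha,
\end{equation}
and the loss is of order $e^{-2\pi^2\sigma^2/\Delta^2}$.

\begin{proof}[Proof of Theorem~\ref{thm:offset}]
Rescale so that $\Delta=1$, and write $w=w_1$. Let $F$ be the distribution function of $f$. For each $u$ with $w(u)>0$, let $\pi_u$ be the distribution on $u+\Z$ that gives mass $f(t)/w(u)$ to $t$. We will show that $\varepsilon$ can be rounded to an adjacent grid point in such a way that the result has law $\pi_u$.

Fix $t\in u+\Z$, integers $i\le0<j$, and $v\in[0,1]$. The points $t+i$ and $t+j-v$ lie between $t+i-v$ and $t+j$, and the two pairs have the same sum. By log-concavity,
\[f(t+i-v)\,f(t+j)\le f(t+i)\,f(t+j-v).\]
Summing over $i$ and $j$ and integrating over $v$ gives $F(t)\,\pi_u((t,\infty))\le\pi_u((-\infty,t])\,(1-F(t))$, that is, $F(t)\le\pi_u((-\infty,t])$. Together with the same inequality for the reflected density, this yields
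\[\pi_u((-\infty,t))\le F(t)\le\pi_u((-\infty,t])\qquad\text{for all }t\in u+\Z.\]
Let $J_t$ be the open interval from $\pi_u((-\infty,t))$ to $\pi_u((-\infty,t])$. These intervals are disjoint, and the last display, applied at $t-1$ and $t+1$, shows that $J_t\subset(F(t-1),F(t+1))$. Thus $F(\varepsilon)\in J_t$ implies $|\varepsilon-t|<1$. Since $F(\varepsilon)$ is uniform, we conclude that $P(A^1)\ge\pi_u(A)$ for every $A$, when $\G=u+\Z$.

Now set $\psi(u)=\pi_u(A)$, with $\psi(u)=0$ if $w(u)=0$. Then
\[\Gamma_1(A)\ge\int_0^1\psi\qquad\text{and}\qquad P(A)=\int_0^1\psi w.\]
By the Neyman--Pearson lemma, $c_1(p)$ is also the minimum of $\int_0^1\psi$ over all functions $0\le\psi\le1$ with $\int_0^1\psi w\ge p$. This shows that $c_1$ is convex and nondecreasing, and that $\Gamma_1(A)\ge c_1(P(A))$. The lower bound follows from \eqref{eq:reduce} and Jensen's inequality.

For the converse, $c_1$ is continuous on $(0,1)$ by convexity, so there is some $p>1-\alpha$ with $c_1(p)<c$. Let $B$ attain $c_1(p)$, and set $A=B+\Z$. Then $P(A)\ge p$. The set $A$ contains either all of the grid or none of it, so $\Gamma_1(A)=|B|<c$. Apply Lemma~\ref{lem:converse} with $\gamma=1$ and $\beta=0$.
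\end{proof}

\subsection{A random spacing: no loss of coverage}
The worst-case sets above have exactly the same period as the grid. If $A$ does not have this period, some gaps of the grid have one accepted and one rejected endpoint. The method covers such gaps in full, which gives it extra coverage. When the spacing is random, this gain can outweigh the loss for all sets at once.

\begin{theorem}\label{thm:spacing}
Let $h=1$ and $\Delta\sim\textnormal{Unif}[(1-\eta)\Delta_0,\Delta_0]$, where $0<\eta<1$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $f$ is unimodal and absolutely continuous, $f'$ has finite total variation $V$, and $\eta\ge2(\Delta_0/\tau)^2$, where $\tau=\|f\|_\infty/V$;
\item[(b)] $f$ is the $\mathcal N(0,\sigma^2)$ density, $\Delta_0\le\sigma$, and $\eta\ge200\,q_{\Delta_0}$.
\end{itemize}
Then $\Gamma_1(A)\ge P(A)$ for every set $A$. Consequently, for every symmetric algorithm and every $n$,
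\[\PP{Y_{n+1}\in\PI}\ge1-\alpha-\delta.\]
Conversely, for Gaussian noise with $\Delta_0\le\sigma$ and $\eta\le q_{\Delta_0}/3$, there are i.i.d.\ data satisfying \eqref{eq:noise} and a symmetric algorithm whose limiting coverage is strictly below $1-\alpha$.
\end{theorem}

We make a few remarks before giving the proof.
\begin{itemize}
\item For Gaussian noise, the theorem identifies the required randomization up to a universal constant. Case (a) includes Laplace, logistic and Student $t$ noise; with $\eta=1/2$ it requires $\Delta_0\le\tau/2$.
\item The comparison of $C^1$ with $C$ holds conditionally on $\mathcal F$, averaging only over $\varepsilon$ and the grid. Thus $f$ may depend on $\mathcal F$, and $\Delta_0$ and $\eta$ may depend on the observed data, provided that (a) or (b) holds almost surely.
\item The inequality extends to vector-valued responses with independent noise coordinates, using a product of independent grids. Replacing each accepted point by a box is the same as applying $A\mapsto A^1$ along each coordinate in turn. By Fubini's theorem, none of these steps lowers the expected probability.
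\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:spacing}]
In both cases $f$ is unimodal with $V<\infty$, and we place its mode at $0$. For a number $T\ge\Delta_0$ to be chosen later, define
\[\theta=\frac12\min_{[-T,T]}f-\frac{\Delta_0V}{16},\qquad r=\sup_{0<\Delta\le\Delta_0}\frac{\|w_\Delta-1\|_\infty}\Delta.\]
We will show that $\Gamma_1(A)\ge P(A)$ for all $A$ whenever
\begin{equation}\label{eq:cond}
\theta>0\qquad\text{and}\qquad6\,r\Delta_0\le T\theta\eta.
\end{equation}

\emph{Step 1: the trapezoid rule.} For a gap $(s,t)$ between consecutive grid points, integration by parts gives
\begin{equation}\label{eq:trap}
\frac\Delta2\big(f(s)+f(t)\big)-\int_s^tf=\int_s^t\frac{(y-s)(t-y)}2\,\mathrm df'(y).
\end{equation}
The kernel takes values in $[0,\Delta^2/8]$. Since $f'$ tends to $0$ at $\pm\infty$, the positive and negative parts of $\mathrm df'$ each have mass $V/2$. Therefore the sum of \eqref{eq:trap} over any collection of gaps is at most $\Delta^2V/16$ in absolute value. In particular $\|w_\Delta-1\|_\infty\le\Delta^2V/16$. We also have $|f'|\le V/2$.

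\emph{Step 2: sharing the mass of each gap.} Fix the grid. We divide the mass $F(t)-F(s)$ of each gap $(s,t)$ between its endpoints. The \emph{left rule} gives them the shares
\[m_s=\Delta\sum_{k\le0}f(s+k\Delta)-F(s),\qquad m_t=F(t)-\Delta\sum_{k\le0}f(s+k\Delta).\]
This rule has three properties:
\begin{itemize}
\item If $t\le0$, both shares are nonnegative, because $f$ is nondecreasing on $(-\infty,0]$.
\item By Step 1, the shares are within $\Delta^2V/16$ of $\Delta f(s)/2$ and $\Delta f(t)/2$, respectively. So if $[s,t]\subset[-T,T]$, both are at least $\theta\Delta$.
\item If the rule is used on both gaps next to a grid point $t$, that point receives $\Delta f(t)$ in total.
\end{itemize}
The \emph{right rule} is the mirror image, and has the corresponding properties.

Fix a window $[x,x+\Delta_0]\subset[-T,T]$, and let $t_*$ be the grid point in $[x,x+\Delta)$. Use the left rule on all gaps to the left of $t_*$, and the right rule on the others. Since $T\ge\Delta_0$, a gap to the left of $t_*$ lies either in $(-\infty,0]$ or in $[-T,T]$, and similarly on the right. All shares are therefore nonnegative. Each point $t\ne t_*$ receives $\Delta f(t)$, and $t_*$ receives the remainder, which is $\Delta f(t_*)+1-w_\Delta(t_*)$.

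Let $g=\mathbf 1_A$. A gap is covered by $A^1$ exactly when at least one endpoint lies in $A$, so its contribution to $P(A^1)$ is
\[(m_s+m_t)\max\{g(s),g(t)\}\ge m_sg(s)+m_tg(t)+\min\{m_s,m_t\}\,|g(t)-g(s)|.\]
Summing over gaps,
\[P(A^1)\ge\Delta\sum_{t\in\G}f(t)g(t)+\big(1-w_\Delta(t_*)\big)g(t_*)+\theta\Delta\sum_{t\in\G\cap[-T+\Delta_0,\,T]}|g(t)-g(t-\Delta)|.\]
Let $\bar g(t)=\E[g(t-\Delta)]$. Since $g$ is an indicator, $\E|g(t)-g(t-\Delta)|=|g(t)-\bar g(t)|$. Averaging over $U$ and then over $\Delta$, we obtain
\begin{equation}\label{eq:balance}
\Gamma_1(A)-P(A)\ge\E\left[\frac1\Delta\int_x^{x+\Delta}(1-w_\Delta)\,g\right]+\theta\int_{-T+\Delta_0}^T|g-\bar g|.
\end{equation}

\emph{Step 3: the gain exceeds the loss.} For an interval $I$ of length $\Delta_0$, let $\nu(I)=\min\{|I\cap A|,|I\setminus A|\}$, which is at most $\Delta_0/2$. We claim that
\begin{equation}\label{eq:cheeger}
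\int_I|g-\bar g|\ge\eta\,\nu(I)/4.
\end{equation}
The function $\bar g$ is Lipschitz with constant $1/(\eta\Delta_0)$. If it stays below $1/2$ on $I$, or stays above $1/2$, the integral is at least $\nu(I)/2$. Otherwise $\bar g(t_0)=1/2$ for some $t_0\in I$, and then $|g(t)-\bar g(t)|\ge1/2-|t-t_0|/(\eta\Delta_0)$. Integrating over the longer side of $t_0$ gives at least $\eta\Delta_0/8\ge\eta\,\nu(I)/4$. This proves \eqref{eq:cheeger}.

The interval $[-T+\Delta_0,T]$ contains $\lfloor2T/\Delta_0\rfloor-1\ge2T/(3\Delta_0)$ nonoverlapping windows of length $\Delta_0$. Choose $[x,x+\Delta_0]$ to be the one with the smallest value of $\nu$, and call this value $\nu_*$. This choice does not depend on the grid. Since $1-w_\Delta$ integrates to zero over $[x,x+\Delta]$, the first term in \eqref{eq:balance} is unchanged if $g$ is replaced by $g-1$. It is therefore at least $-r\nu_*$. Applying \eqref{eq:cheeger} to each window,
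\[\Gamma_1(A)-P(A)\ge\nu_*\left(\frac{T\theta\eta}{6\Delta_0}-r\right),\]
which is nonnegative under \eqref{eq:cond}.

\emph{Step 4: the constants.} In case (a), take $T=\tau$, which exceeds $\Delta_0$ because $\eta<1$. As $|f'|\le V/2$, we have $f\ge\tau V/2$ on $[-\tau,\tau]$, and so $\theta\ge3\tau V/16$. Also $r\le\Delta_0V/16$. Thus \eqref{eq:cond} holds when $\eta\ge2(\Delta_0/\tau)^2$.

In case (b), rescale so that $f$ is the standard normal density $\phi$, and take $T=1$. Then $V=4\phi(1)$, so $\theta\ge\phi(1)/4>0.0604$. For $\Delta\le1$, \eqref{eq:theta} gives $\|w_\Delta-1\|_\infty\le2.01\,q_\Delta$, and $q_\Delta/\Delta$ is increasing. Hence $6r\Delta_0\le12.06\,q_{\Delta_0}\le\theta\eta$. In both cases, the coverage bound now follows from \eqref{eq:reduce}.

\emph{Step 5: the converse.} Write $q=q_{\Delta_0}$, and let $A=\{y:\cos(2\pi y/\Delta_0)\ge0\}$. By \eqref{eq:theta},
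\begin{equation}\label{eq:periodic}
P(A)=\frac12+\frac2\pi\Big(q-\frac{q^9}3+\cdots\Big)>\frac12+0.6\,q.
\end{equation}
Given $\varepsilon$ and $\Delta$, the grid point immediately to the left of $\varepsilon$ is uniform on an interval of length $\Delta\le\Delta_0$. For $\varepsilon$ to be covered, this point must lie in $A\cup(A-\Delta)$. That set has period $\Delta_0$, and has measure at most $(\frac12+\eta)\Delta_0$ in each period. So for $\eta\le q/3$,
\[\Gamma_1(A)\le\frac{1/2+\eta}{1-\eta}\le\frac12+1.6\,\eta<P(A),\]
and Lemma~\ref{lem:converse} completes the proof.
\end{proof}

\subsection{Tradeoffs in the choice of margin}
If $C$ is an interval of length at least $\Delta$ and $h\ge1/2$, then $C^h$ has expected length $|C|+(2h-1)\Delta$. It is therefore natural to ask how much of the margin is needed. For a fixed spacing, define
\[L_h(\Delta)=\sup_A\big\{P(A)-\Gamma_h(A)\big\}.\]
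By \eqref{eq:reduce}, coverage is always at least $1-\alpha-L_h(\Delta)-\delta$. By Lemma~\ref{lem:converse}, the loss $L_h(\Delta)$ is attained up to a factor that depends only on $\alpha$.

The choice $h=1/2$ accepts $y$ when its nearest grid point is accepted. The grid point nearest to $\varepsilon$ is distributed as $\varepsilon+\Delta(U-\frac12)$, so
\begin{equation}\label{eq:tv}
L_{1/2}(\Delta)=d_{\textnormal{TV}}\big(\varepsilon,\ \varepsilon+\Delta(U-\tfrac12)\big).
\end{equation}
This tends to zero with $\Delta$ for \emph{every} density $f$, by continuity of translation in $L^1$. For Gaussian noise, however, a Taylor expansion of \eqref{eq:tv} gives only the polynomial rate $L_{1/2}(\Delta)\sim\phi(1)\Delta^2/(12\sigma^2)$. Any larger margin makes the loss exponentially small. To state the exponent, let
\[H(\lambda)=\frac1\lambda\log\frac{e^\lambda-1}\lambda=\frac1\lambda\log\E\big[e^{\lambda U}\big],\]
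which increases strictly from $1/2$ to $1$ on $(0,\infty)$.

\begin{theorem}\label{thm:margin}
Let $f$ be the $\mathcal N(0,\sigma^2)$ density. Fix $h\in(1/2,1)$, and let $\lambda_h$ solve $H(\lambda_h)=h$. Then
\[\lim_{\Delta/\sigma\to0}\frac{\Delta^2}{\sigma^2}\log L_h(\Delta)=-\frac12\min\{\lambda_h,2\pi\}^2.\]
In particular, the exponent $2\pi^2$ of the full margin is attained exactly when $h\ge H(2\pi)\approx0.7072$.
\end{theorem}

\begin{proof}
Take $\sigma=1$, let $\Pb$ be the standard normal upper tail, and set $\Sigma(t)=\Delta\sum_{k\ge0}\phi(t+k\Delta)$. Note that $\phi(t+x\Delta)/\phi(t)=e^{-xt\Delta-x^2\Delta^2/2}$. If $\Delta\to0$ and $t\Delta\to\ell>0$, dominated convergence gives
\begin{equation}\label{eq:limits}
\frac{\Sigma(t)}{\Delta\phi(t)}\to\frac1{1-e^{-\ell}}=\frac{e^{\ell(1-H(\ell))}}\ell,\qquad\frac{\Pb(t-v\Delta)}{\Delta\phi(t)}\to\frac{e^{\ell v}}\ell\quad\text{for each }v\in\R.
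\end{equation}

We begin with the upper bound. Fix $0<\lambda<\lambda_h$. We claim that, for all small $\Delta$,
\begin{equation}\label{eq:sandwich}
\Pb\big(t-(1-h)\Delta\big)<\Sigma(t)<\Pb(t-h\Delta)\qquad\text{for all }0\le t\le\lambda/\Delta+\Delta.
\end{equation}
By compactness, it suffices to check this along sequences with $\Delta\to0$ and $t\Delta\to\ell\in[0,\lambda]$. If $\ell>0$, it follows from \eqref{eq:limits}, since $1-h<1-H(\ell)<h$. If $\ell=0$, we sum \eqref{eq:trap} over the gaps to the right of $t$, and use $\int_t^\infty|\phi''|=O((1+t)\phi(t))$. This gives
\[\frac{\Sigma(t)-\Pb(t)}{\Delta\phi(t)}\to\frac12,\qquad\text{while}\qquad\frac{\Pb(t-v\Delta)-\Pb(t)}{\Delta\phi(t)}\to v,\]
and \eqref{eq:sandwich} follows from $1-h<1/2<h$.

Define cells $K_t=\{y:\Sigma(t+\Delta)<\Pb(y)\le\Sigma(t)\}$ for $t\ge0$, and $K_t=-K_{-t}$ for $t<0$. Since $\Sigma(|t|)\le\Sigma(0)<1$, each cell has probability $\Delta\phi(t)$. By \eqref{eq:sandwich}, $K_t\subset(t-h\Delta,t+h\Delta)$ whenever $|t|\le\lambda/\Delta$. The cells of the nonnegative grid points partition a right half-line, and those of the negative grid points partition a left half-line. The probabilities of these half-lines sum to $w_\Delta(\Delta U)$, so their overlap has probability at most $\|w_\Delta-1\|_\infty$. Therefore
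\[P(A^h)\ge\Delta\sum_{t\in A\cap\G,\ |t|\le\lambda/\Delta}\phi(t)-\|w_\Delta-1\|_\infty.\]
Averaging over $U$ gives $L_h(\Delta)\le2\Pb(\lambda/\Delta)+2.01\,q_\Delta$. Letting $\Delta\to0$ and then $\lambda\uparrow\lambda_h$ proves the upper bound.

For the lower bound, the periodic set in \eqref{eq:periodic}, with $\Delta_0=\Delta$, has $\Gamma_h(A)\le1/2$. Thus $L_h(\Delta)\ge0.6\,q_\Delta$. Next, fix $\lambda>\lambda_h$ and take $A=(-\infty,t]$ with $t=\lambda/\Delta$. The largest grid point in $A$ is uniform on $[t-\Delta,t]$, so by \eqref{eq:limits},
\[1-\Gamma_h(A)\ge\int_0^1\Pb\big(t-(u-h)\Delta\big)\,\mathrm du=\big(e^{\lambda(H(\lambda)-h)}+o(1)\big)\,\Pb(t).\]
Since $H(\lambda)>h$ and $1-P(A)=\Pb(t)$, the loss $L_h(\Delta)$ is at least a positive constant times $\Pb(\lambda/\Delta)$ for small $\Delta$. Letting $\Delta\to0$ and then $\lambda\downarrow\lambda_h$ completes the proof.
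\end{proof}

\section{Numerical illustration}
Because Theorem~\ref{thm:offset} is exact, the worst case can be computed without simulation. The table below solves \eqref{eq:gauss} for Gaussian noise and target level $1-\alpha=0.9$. It omits the range term $\delta$.
\begin{center}
\begin{tabular}{l|cccccc}
$\Delta/\sigma$&$1$&$1.5$&$2$&$3$&$4$&$6$\\\hline
Worst-case coverage&$0.9-5\times10^{-10}$&$0.89997$&$0.8986$&$0.872$&$0.787$&$0.548$
\end{tabular}
\end{center}
With a random offset alone, no algorithm loses appreciable coverage until the spacing exceeds two noise standard deviations. For much coarser grids the worst case is about $3.29\,\sigma/\Delta$, which is the chance that the oracle interval $W\pm1.645\sigma$ contains a grid point. This is the mechanism that \citet{chen2018} suggest for the undercoverage of coarse grids.

At $\Delta_0=\sigma$, Theorem~\ref{thm:spacing} shows that $\eta=5.4\times10^{-7}$ removes the remaining loss, while $\eta=8\times10^{-10}$ does not. The method then costs about $(b-a)/\sigma$ model fits.

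\section{Summary}
We have determined how much coverage the plain grid approximation to full conformal prediction can lose when its grid is placed at random. For log-concave noise and a fixed spacing, the worst case depends only on the noise wrapped around one grid step. For smooth unimodal noise and a suitably randomized spacing, there is no loss beyond that of searching a bounded range. These guarantees average over the grid and require a lower bound on the scale of the noise, so the corrections of \citep{chen2018,bhattacharyya2026} remain the appropriate tools when no such bound is available. When one is available, any regression algorithm can be run on the unrounded data, giving a valid set that lies within one grid step of the full conformal set.

\begin{thebibliography}{99}
\bibitem[Angelopoulos et~al.(2024)]{angelopoulos2024}
A.~N. Angelopoulos, R.~F. Barber, and S.~Bates. Theoretical foundations of conformal prediction. arXiv:2411.11824, 2024.
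\bibitem[Bhattacharyya et~al.(2026)]{bhattacharyya2026}
A.~Bhattacharyya, B.~Zhang, and R.~F. Barber. Approximating full conformal prediction: distribution free guarantees via the tournament correction. arXiv:2605.29200, 2026.
\bibitem[Burnaev and Vovk(2014)]{burnaev2014}
E.~Burnaev and V.~Vovk. Efficiency of conformalized ridge regression. In \emph{Conference on Learning Theory}, 2014.
\bibitem[Chen et~al.(2018)]{chen2018}
W.~Chen, K.-J. Chun, and R.~F. Barber. Discretized conformal prediction for efficient distribution-free inference. \emph{Stat}, 7(1):e173, 2018. arXiv:1709.06233.
\bibitem[Lei(2019)]{lei2019}
J.~Lei. Fast exact conformalization of the lasso using piecewise linear homotopy. \emph{Biometrika}, 106(4):749--764, 2019.
\bibitem[Lei et~al.(2018)]{lei2018}
J.~Lei, M.~G'Sell, A.~Rinaldo, R.~J. Tibshirani, and L.~Wasserman. Distribution-free predictive inference for regression. \emph{Journal of the American Statistical Association}, 113(523):1094--1111, 2018.
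\bibitem[Li et~al.(2011)]{li2011}
M.~Li, J.~Klejsa, and W.~B. Kleijn. On distribution preserving quantization. arXiv:1108.3728, 2011.
\bibitem[Micciancio and Regev(2007)]{micciancio2007}
D.~Micciancio and O.~Regev. Worst-case to average-case reductions based on Gaussian measures. \emph{SIAM Journal on Computing}, 37(1):267--302, 2007.
\bibitem[Ndiaye(2022)]{ndiaye2022}
E.~Ndiaye. Stable conformal prediction sets. In \emph{International Conference on Machine Learning}, 2022.
\bibitem[Ndiaye and Takeuchi(2023)]{ndiaye2023}
E.~Ndiaye and I.~Takeuchi. Root-finding approaches for computing conformal prediction set. \emph{Machine Learning}, 112:151--176, 2023.
\bibitem[Schuchman(1964)]{schuchman1964}
L.~Schuchman. Dither signals and their effect on quantization noise. \emph{IEEE Transactions on Communication Technology}, 12(4):162--165, 1964.
\bibitem[Vovk et~al.(2005)]{vovk2005}
V.~Vovk, A.~Gammerman, and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
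\bibitem[Widrow et~al.(1996)]{widrow1996}
B.~Widrow, I.~Koll\'ar, and M.-C. Liu. Statistical theory of quantization. \emph{IEEE Transactions on Instrumentation and Measurement}, 45(2):353--361, 1996.
\end{thebibliography}

\end{document}
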